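# The Equivalence of DECME_v1 and AEM: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** He and Liu (2010) showed that, near the maximum likelihood estimate (MLE), their gradient-free accelerator of EM, DECME_v1, is equivalent to the conjugate direction method AEM. Their proof draws on the theory of conjugate directions. We give a direct proof that needs none of that theory. At each iteration the two methods orthogonalise the same two vectors, the previous move and the current EM step, in opposite orders. They therefore compute the same projection. The argument involves only consecutive estimates and calculates no step length.

*Keywords:* Conjugate direction; DECME algorithm; EM algorithm; Orthogonal projection; Parallel tangents.

## 1. Introduction

The EM algorithm (Dempster et al., 1977) is stable and easy to program, but often slow, and line searches are a common remedy. Let $L(\theta)$, $\theta\in\mathbb R^p$, be the observed log-likelihood and $\hat\theta$ the MLE. If one EM iteration moves $\theta$ to $\theta+e(\theta)$, we call $e(\theta)$ the EM step at $\theta$.

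Two accelerators built on this step concern us. The AEM algorithm of Jamshidian and Jennrich (1993) adapts the conjugate gradient method of Hestenes and Stiefel (1952). It uses gradients of $L$ to make the EM step conjugate to the previous search direction, and searches along the result. The DECME_v1 algorithm of He and Liu (2010) uses no gradients. It searches along the EM step, and then along the line joining the point found to the estimate before last. The main theorem of He and Liu (2010, Theorem 3.3) is that the two methods agree near the MLE when the searches are exact. The journal version of their paper is He and Liu (2012).

The theorem descends from the equivalence of conjugate gradients and the parallel tangent (PARTAN) method of Shah et al. (1964). He and Liu adapt the proof of that result in Luenberger (2003, pp. 255–256), whose treatment is also followed by Stern (2010, Section D.3.3). They take as known that an AEM iteration maximises $L$ over a certain plane. They then verify that the DECME_v1 estimate is stationary on this plane, by expanding its gradient and invoking the Expanding Subspace Theorem. That theorem requires all the AEM directions to be mutually conjugate, which is a further theorem, usually proved by induction over Krylov subspaces.

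Our proof dispenses with mutual conjugacy, the Expanding Subspace Theorem and the gradient expansion. In their place is one elementary fact, applied once to each algorithm: the Gram–Schmidt process turns two vectors into an orthogonal basis of their span, whichever is taken first.

Section 2 shows the mechanism in two small examples. Section 3 states the algorithms and the theorem, and Section 4 comments on the assumptions. The Appendix contains the complete proof.

## 2. Two Motivating Examples

As in He and Liu (2010, Appendices A and D), working "in a small neighbourhood of the MLE" means working with the quadratic log-likelihood and the linear EM step

$$
L(\theta)=-\tfrac12(\theta-\hat\theta)'I_{obs}(\theta-\hat\theta),
\qquad
e(\theta)=I_{com}^{-1}I_{obs}(\hat\theta-\theta). \tag{1}
$$

The observed-data and complete-data information matrices, $I_{obs}$ and $I_{com}$, are symmetric and positive definite. Vectors $a$ and $b$ are conjugate if $a'I_{obs}b=0$. Successive estimates are written $\tilde\theta_0,\tilde\theta_1,\ldots$. In both examples $\hat\theta=0$ and $I_{obs}$ is the identity, so conjugate means perpendicular.

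### 2.1. A Three-dimensional EM Example

Take $I_{com}=\mathrm{diag}(2,3,4)$ and $\tilde\theta_0=(2,3,4)'$. Both methods first search along the EM step, which is parallel to $(1,1,1)'$, and reach $\tilde\theta_1=(-1,0,1)'$. The EM step there is parallel to $(2,0,-1)'$.

AEM makes this step perpendicular to $(1,1,1)'$, and so searches along $(5,-1,-4)'$. DECME_v1 searches along $(2,0,-1)'$ itself and reaches $(1,0,2)'/5$. The line from there to $\tilde\theta_0$ has direction $(3,5,6)'$. Both methods end at $\tilde\theta_2=(1,-3,2)'/14$, because

$$
\{(1,1,1)',\ (5,-1,-4)'\}
\qquad\text{and}\qquad
\{(2,0,-1)',\ (3,5,6)'\}
$$

are orthogonal bases of the same plane. The first pair is orthogonal by design. The second is orthogonal because the *old* estimate $\tilde\theta_0$ is perpendicular to the *new* EM step.

### 2.2. A Non-symmetric Example

Now let $p=2$ and replace the EM step by

$$
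e(\theta)=-\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix}\theta ,
$$

which is not of the form (1). The map $\theta\mapsto\theta+e(\theta)$ has norm at most $\sqrt3/2$, so it still increases $L$ and converges linearly. From $\tilde\theta_0=(2,0)'$ both methods reach $\tilde\theta_1=(1,-1)'$. This time the new step $(-1/2,0)'$ is not perpendicular to $\tilde\theta_0$, and the methods separate. AEM moves to the MLE, whereas DECME_v1 moves to $(2,-4)'/5$.

## 3. The Equivalence of DECME_v1 and AEM

### 3.1. The Two Algorithms

A *search from $x$ along $a$* is an exact line search: it returns the maximiser of $L$ on $\{x+\alpha a:\alpha\in\mathbb R\}$. Write $e_t=e(\tilde\theta_{t-1})$. Each algorithm obtains $\tilde\theta_1$ by a search from $\tilde\theta_0$ along $d_1=e_1$, and continues for $t\ge2$ as follows.

> **DECME_v1: the $t$th iteration**
>
> **Substep 1:** Search from $\tilde\theta_{t-1}$ along $e_t$, and call the result $\tilde\theta_t^{SOR}$.
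>
> **Substep 2:** Search from $\tilde\theta_t^{SOR}$ along $\tilde\theta_t^{SOR}-\tilde\theta_{t-2}$ to get $\tilde\theta_t$.

> **AEM: the $t$th iteration**
>
> **Substep 1:** With $y_t=\nabla L(\tilde\theta_{t-1})-\nabla L(\tilde\theta_{t-2})$, set
> $$d_t=e_t-\frac{e_t'y_t}{d_{t-1}'y_t}\,d_{t-1}.$$
>
> **Substep 2:** Search from $\tilde\theta_{t-1}$ along $d_t$ to get $\tilde\theta_t$.

Each algorithm restarts after a cycle of $p$ iterations, and stops if it reaches $\hat\theta$. He and Liu start their first substep, a successive overrelaxation (SOR) step, from the EM update $\tilde\theta_{t-1}+e_t$, which gives the same line. The AEM recursion is that of Jamshidian and Jennrich (1993); see also Ortiz and Kaelbling (1999, Section 5).

### 3.2. The Main Result: One Projection Computed in Two Orders

**Theorem 3.1** (He and Liu, 2010). *In a small neighbourhood of the MLE, that is, under (1), DECME_v1 and AEM with exact line search generate the same sequence of estimates from any common starting point.*

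Appendix B proves the theorem, using the notation of Appendix A. Let $u$ be the previous move and $v$ the current EM step. AEM is already optimal along $u$, and it searches along the part of $v$ conjugate to $u$. DECME_v1 makes itself optimal along $v$, and then searches along the part of $u$ conjugate to $v$. Either order maximises $L$ over the plane through the current estimate with directions $u$ and $v$.

Several ingredients come from earlier work. The induction, this plane and the symmetry of $I_{obs}I_{com}^{-1}I_{obs}$ all appear in He and Liu's adaptation of Luenberger's proof. The description of conjugate gradients as optimisation over a plane is standard (see, *e.g.*, Zhang et al., 2019, Section 2.1.2). The chord joining the optima on two parallel lines is conjugate to those lines, a principle that underlies the methods of Shah et al. (1964) and Powell (1964). Projecting out two vectors in succession is the partial regression device of Frisch and Waugh (1933). Our contribution is to write both algorithms as instances of this device, so that the induction closes without any outside result.

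## 4. Discussion

The equivalence of DECME_v1 and AEM is a fact about two vectors at a time. The mutual conjugacy of the AEM directions, and termination within $p$ iterations under (1), pass to DECME_v1 through Theorem 3.1, but play no part in proving it. Like the original theorem, ours concerns model (1) and exact searches.

He and Liu make standing assumptions that the eigenvalues of $I_{com}^{-1}I_{obs}$ are distinct and below one, and that the initial error has a component along every eigenvector. None of these is used here. The proof therefore covers any algorithm whose local step is $C^{-1}\nabla L(\theta)$ for a fixed symmetric positive definite matrix $C$. He and Liu (2010, Section 5) suggest that their proof needs only linear convergence of the underlying algorithm. Section 2.2 shows that this alone does not ensure the equivalence.

## Appendix

### A. Line Search as Projection: a Quick Review

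Move the origin to $\hat\theta$. From now on, lengths and orthogonality refer to the inner product $\langle a,b\rangle=a'I_{obs}b$. Let $R_a$ and $R_{a,b}$ be the orthogonal projections onto $\{a\}^\perp$ and $\{a,b\}^\perp$.

By (1), maximising $L$ is minimising length. A search from $x$ along $a\neq0$ therefore ends at

$$
R_ax=x-\frac{\langle x,a\rangle}{\langle a,a\rangle}\,a .
$$

If $a$ and $b$ are linearly independent, then $a$ and $R_ab$ form an orthogonal basis of their span. Removing from $x$ its components along these two vectors in turn leaves $R_{a,b}x$. In other words,

$$
\text{a search from } R_ax \text{ along } R_ab \text{ ends at } R_{a,b}x. \tag{2}
$$

Finally, for all $w$ and $x$, (1) gives

$$
\langle w,e(x)\rangle=-w'I_{obs}I_{com}^{-1}I_{obs}\,x=\langle x,e(w)\rangle , \tag{3}
$$

and this quantity is negative when $w=x\ne0$.

### B. The Common Iteration: Proof of Theorem 3.1

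The methods restart together, so it suffices to treat one cycle. We show by induction on $t$ that they share the estimates $\tilde\theta_0,\ldots,\tilde\theta_t$, and that

$$
\tilde\theta_t\perp\tilde\theta_t-\tilde\theta_{t-1},
\qquad
\tilde\theta_t\perp e(\tilde\theta_{t-1}). \tag{4}
$$

This holds for $t=1$, since both methods search from $\tilde\theta_0$ along $e(\tilde\theta_0)$.

Assume it for $t$, and put

$$
w=\tilde\theta_{t-1},\qquad x=\tilde\theta_t,\qquad u=x-w,\qquad v=e(x).
$$

If $x=0$, both methods stop, so let $x\neq0$. By (4) and (3),

$$
x\perp u,\qquad w\perp v,\qquad x\not\perp v .
$$

The last two relations give $u\ne0$. The first and last then show that $u$ and $v$ are linearly independent.

*DECME_v1.* The first search ends at $R_vx$. Since $w=R_vw$, the second has direction $R_vx-w=R_vu$. It is thus a search **from $R_vx$ along $R_vu$**.

*AEM.* The move $u$ is a non-zero multiple of $d_t$, and $y_{t+1}=-I_{obs}u$. Hence

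$$
d_{t+1}=v-\frac{\langle v,u\rangle}{\langle d_t,u\rangle}\,d_t
=v-\frac{\langle v,u\rangle}{\langle u,u\rangle}\,u=R_uv .
$$

Since $x=R_ux$, AEM searches **from $R_ux$ along $R_uv$**.

By (2), both methods end at $\tilde\theta_{t+1}=R_{u,v}x$. This point is orthogonal to the span of $u$ and $v$, which contains both $R_{u,v}x-x$ and $e(x)$. So (4) holds for $t+1$. $\qquad\Box$
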